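\documentclass[a4paper,11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,bm,braket}
\usepackage[hidelinks]{hyperref}

\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\I}{\mathbb{I}}
\newcommand{\Tr}{\operatorname{Tr}}
\newcommand{\Neff}{N_{\mathrm{eff}}}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}

\begin{document}

\title{Survival Certifies Generalization in Quantum Automated Learning}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Quantum automated learning (QAL) trains a quantum state with post-selected
filters built from training examples. Its training loss and survival
probability can be certified independently of the Hilbert-space dimension,
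but its generalization guarantee grows with the number of qubits. We show
that survival itself certifies generalization. Consider any predeclared
path on $N$ examples, with total learning rate $\beta$ and survival
probability $Z$. The learned model obeys a PAC-Bayes-type bound with
complexity $\log(1/Z)$ and an effective sample size of order
$N^2/(N+\beta)$. The loss projectors need not commute, and the initial
state may be pure. The reduction in sample size is necessary: among runs
that survive with probability at least $e^{-\ell}$, the worst-case
population risk at training time $\beta$ is
$\Theta(\min\{1,\ell/\beta+\ell\beta/N^2\})$. Commuting losses show no such
growth with training time.
\end{abstract}

\section{Introduction}

Quantum automated learning (QAL) stores a model in a quantum state and
trains it by damping the component that misclassifies each example
\cite{Ye}. Wang and Liu recently gave a coherent implementation of a whole
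training path \cite{WangLiu}. They certify a survival floor and a training
loss for the same path, and the floor sets the length of a fixed-point
amplification sequence \cite{YLC}. Their certificate does not depend on the
dimension. To pass from training loss to population risk, however, they add
the uniform-convergence term of Ref.~\cite{Ye},
\begin{equation}
\epsilon_{\rm gen}=\sqrt{4\log(2^{n+1}/\delta)/N},
\label{eq:uniform}
\end{equation}
for $n$ qubits, $N$ examples and failure probability $\delta$. This term is
vacuous when there are more qubits than examples.

We ask whether the survival probability $Z$, which the protocol already
controls, can replace the dimension. For commuting losses there is a simple
reason to expect this. The filters then reweight a classical prior, and
conditioning on an event of probability $Z$ raises no probability by more
than $1/Z$. The argument fails for noncommuting losses. A slowly turning
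sequence of projections carries a pure state to an orthogonal one with
survival close to one \cite{AV}. The model can therefore leave the support
of its initial state almost for free.

Survival nevertheless certifies generalization, at a price set by the total
learning rate $\beta$. With probability at least $1-\delta$, a predeclared
path satisfies
\begin{equation}
\text{population risk}\le 2\,(\text{training loss})
+2\Bigl(\frac1N+\frac{2\beta}{N^2}\Bigr)\log\frac1{\delta Z}.
\label{eq:headline}
\end{equation}
A refined form has coefficient one on the training loss. The bound holds in
every dimension, for every initial state, and for all learning rates up to
one. It applies to the final model of the path and transfers to the
amplified output.

A family of projectors shows that the product $\beta\log(1/Z)/N^2$ cannot be
improved beyond a constant factor. In this family the model memorizes about
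$(\beta/N)\log(1/Z)$ examples in superposition. At $\beta$ of order $N^2$,
a run that survives with probability at least $1/e$ turns a nearly perfect
initial model into one with constant risk.

Several lines of earlier work are close. The form of our bound comes from
classical PAC-Bayes theory \cite{McAllester,Catoni}. Existing quantum
generalization bounds use information measures \cite{Caro,Leakage}, norms of
learned parameters \cite{RG}, or covering numbers in an effective dimension
\cite{Auto}. We know of none based on survival for noncommuting filters.
The unnormalized QAL state is also a stochastic gradient iterate for a
quadratic loss. Stability analyses bound the expected risk of averaged
iterates by $O(1/\beta+1/N+\beta/N^2)$ \cite{LeiYing,Niko}, so the scale
$\beta/N^2$ is familiar. Normalizing the state multiplies those bounds by
$1/Z$. We reduce this factor to $\log(1/Z)$, obtain exponential confidence,
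and prove that the logarithm is needed. Our hard family is a many-level
relative of a quadratic example of Zhang, Teng and Zhang \cite{ZTZ}, whose
lower bounds for long training are of order $1/\beta+1/N$.

The proof treats the unnormalized model as a function of the training set
and weights its Efron--Stein components \cite{ES}. This viewpoint resembles
the recording of oracle queries \cite{Zhandry}. The exponential weights
follow Combes and Thomas \cite{CT}, and letting them vary along a flow is
borrowed from proofs of hypercontractivity \cite{Gross}. The hard family
uses the parent Hamiltonian of a reversible Markov chain \cite{ATS} and a
discrete Hardy inequality in the spirit of Ref.~\cite{Miclo}. The appendices
prove every estimate that is needed.

\section{QAL model and sampling protocols}

The training set $S=(x_1,\ldots,x_N)$ consists of independent labeled
examples from a distribution $\mathcal D$. Each example specifies a loss
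operator $0\le H_x\le\I$ on a finite-dimensional space. In QAL, $H_x$ is the
projector onto incorrect predictions. Write
\begin{equation}
\bar H=\frac1N\sum_{i=1}^NH_{x_i},\qquad L=\E_{x\sim\mathcal D}H_x .
\end{equation}
A model $\rho$ has training loss $\hat r(\rho)=\Tr(\bar H\rho)$ and
population risk $r(\rho)=\Tr(L\rho)$.

\begin{definition}[Predeclared path]
A path consists of an initial state $\sigma$, indices
$\omega=(s_1,\ldots,s_T)\in\{1,\ldots,N\}^T$, and rates $0\le\eta_t\le1$.
It is \emph{predeclared} if these are chosen independently of $S$.
\end{definition}

Independent uniform indices, as in Ref.~\cite{WangLiu}, give a predeclared
path. So do cyclic and randomly reshuffled orders. With
$K_t=\I-\eta_tH_{x_{s_t}}$, set
\begin{equation}
K_\omega=K_T\cdots K_1,\quad R_\omega=K_\omega\sigma K_\omega^\dagger,\quad
Z_\omega=\Tr R_\omega,\quad \rho_\omega=R_\omega/Z_\omega .
\end{equation}
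Statements about $\rho_\omega$ refer to the event $Z_\omega>0$. The training
time is $\beta=\sum_t\eta_t$. We also use
\begin{equation}
B=\sum_{t=1}^T\frac{\eta_t}{2-\eta_t},\qquad
\chi=1+\frac{2B}{N},\qquad
\Neff=\frac N\chi=\frac{N^2}{N+2B}.
\end{equation}
Note that $\beta/2\le B\le\beta$.

Imaginary-time evolution replaces $K_\omega$ by $e^{-\beta\bar H}$. We denote
its normalized output by $\rho_\beta^{\rm ITE}$. It is the limit of cyclic
paths with $\eta_t=\beta/T$ as $T\to\infty$, and in this limit
$B\to\beta/2$.

\section{Generalization guarantees from survival}

\subsection{An exponential moment on one path}

The basic estimate concerns the subnormalized state. It controls the whole
spectral distribution of an operator that compares risk with training loss.

\begin{theorem}[Survival certificate]
\label{thm:main}
Fix a predeclared path and $\theta>0$, and put
$G_\theta=2N\bigl[\theta(L-\bar H)-\chi\theta^2L\bigr]$. Then
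\begin{equation}
\E_S\Tr\bigl(R_\omega e^{G_\theta}\bigr)\le1 .
\label{eq:mgf}
\end{equation}
Consequently, for $0<\delta<1$, with probability at least $1-\delta$ over
$S$,
\begin{equation}
r(\rho_\omega)-\hat r(\rho_\omega)\le
\chi\theta\,r(\rho_\omega)+\frac1{2N\theta}\log\frac1{\delta Z_\omega}.
\label{eq:catoni}
\end{equation}
Both statements hold for imaginary-time evolution with $B=\beta/2$.
\end{theorem}

The proof is in Appendix~\ref{app:main}. The path enters the constant $\chi$
only through $B$, however unevenly it visits the examples. Data-independent
contractions may also be inserted between the updates. Taking
$\theta=1/(2\chi)$ gives
\begin{equation}
r(\rho_\omega)\le2\hat r(\rho_\omega)+\frac2{\Neff}\log\frac1{\delta Z_\omega},
\label{eq:factor2}
\end{equation}
which implies Eq.~\eqref{eq:headline}. Both $\hat r(\rho_\omega)$ and
$Z_\omega$ can be estimated on the device without held-out data.

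\subsection{Returned model and population risk}

Coherent execution fixes a survival floor $Z_\star$ and a loss target $\tau$
in advance. If $Z_\omega\ge Z_\star$, amplification with error
$\delta_{\rm amp}$ returns a mixture $\widetilde\rho_\omega$ in which
$\rho_\omega$ has weight at least $1-\delta_{\rm amp}$ \cite{WangLiu}. The
same two numbers determine $\theta$.

\begin{corollary}[Risk of a certified model]
\label{cor:returned}
Fix $0<Z_\star\le1$, $\tau\ge0$ and $0<\delta<1$, and put
$\epsilon=\log[1/(\delta Z_\star)]/\Neff$. For a predeclared path, the
following holds with probability at least $1-\delta$. If
$Z_\omega\ge Z_\star$ and $\hat r(\rho_\omega)\le\tau$, then
\begin{equation}
r(\rho_\omega)\le\tau+\sqrt{2\tau\epsilon}+2\epsilon,\qquad
r(\widetilde\rho_\omega)\le r(\rho_\omega)+\delta_{\rm amp}.
\label{eq:returned}
\end{equation}
\end{corollary}

This has the form of McAllester's bound \cite{McAllester}, with
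$\log(1/Z_\star)$ in place of the relative entropy and $\Neff$ in place of
$N$.

\subsection{Commuting losses and maximally mixed inputs}
\label{sec:commuting}

In two cases the classical domination argument applies, and training time
has no cost. Let $G$ be the operator $G_\theta$ with $\chi=1$. If all the
$H_x$ commute, then $K_\omega^\dagger e^GK_\omega\le e^G$. If $\sigma$ is
maximally mixed, then $R_\omega\le\sigma$. In either case
$\Tr(R_\omega e^G)\le\Tr(\sigma e^G)$. Theorem~\ref{thm:main} for the empty
path bounds the mean of the right-hand side by one. Hence
Eqs.~\eqref{eq:mgf}--\eqref{eq:returned} hold with $\chi=1$ and $\Neff=N$.
Any loss of effective sample size requires both noncommuting losses and an
informative initial state.

\subsection{Extension to large optimal risk}

Let $g$ be the smallest eigenvalue of $L$, which is the best risk of any
model. When $g$ is large, $\log(1/Z)$ typically contains a contribution of
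about $2\beta g$ that is unrelated to overfitting. For imaginary-time
evolution this contribution can be removed. Let $P_{\bar H\le E}$ denote the
spectral projector of $\bar H$ onto energies at most $E$.

\begin{theorem}[Excess risk from a spectral anchor]
\label{thm:agnostic}
Let $\sigma$ be independent of $S$. Fix $0<\beta\le N/4$, $w\ge0$, $a_0>0$
and $0<\delta<1$, and put $\Lambda_0=\log[1/(a_0^2\delta)]$. With
probability at least $1-\delta$, if
$\Tr(P_{\bar H\le g+w}\sigma)\ge a_0$, then
\begin{equation}
r(\rho_\beta^{\rm ITE})\le g+4w+\frac{8\beta g}{N}+\frac{\Lambda_0}{\beta}.
\label{eq:agnostic}
\end{equation}
\end{theorem}

The choice $\beta=\min\{N/4,\sqrt{N\Lambda_0/(8g)}\}$ gives excess risk
$4w+O(\sqrt{g\Lambda_0/N}+\Lambda_0/N)$. Apart from the anchor width, this
is the usual rate for a finite class of $1/a_0$ hypotheses.

\section{Overfitting at high survival}

The next theorem gives a family on which every path survives well, but no
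path can fit the training set closely without acquiring a large risk.

\begin{theorem}[Memorizing family]
\label{thm:lower}
Let $\ell\ge1$, and let $m$ be an integer with $2\ell\le m\le N/4$. There
are a distribution of loss projectors on $O(m\log N)$ qubits and a pure
initial state with the following property. With probability at least $0.99$
over $S$, every path from this state satisfies $Z_\omega\ge e^{-\ell}$, and
\begin{equation}
\hat r(\rho_\omega)\le\frac{\ell^2}{128Nm}
\quad\Longrightarrow\quad
r(\rho_\omega)\ge\frac{m}{250N}.
\label{eq:tradeoff}
\end{equation}
The same holds for imaginary-time evolution of any duration.
\end{theorem}

The basis states of the model are sets of at most $m$ examples, and the
initial state is the empty set. The projector $H_x$ tests whether $x$ is
present with a prescribed amplitude. The training projectors have a common
dark state, a superposition of subsets of $S$, whose squared overlap with
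the empty set is at least $e^{-\ell}$. A Hardy inequality forces every
reachable state of low training loss to put constant weight on sets of size
above $m/2$. Such a state fails the test for a fresh example with
probability of order $m/N$. Appendix~\ref{app:lower} gives the details.

Take $\ell=1$ and $m=\lfloor N/4\rfloor$. The initial risk is then
$O(N^{-3/2})$ and every path has survival at least $1/e$. Imaginary-time
evolution for a time of order $N^2$ meets the loss threshold
(Lemma~\ref{lem:train}) and raises the risk to a constant. By
Eq.~\eqref{eq:uniform}, a constant gap needs $\Omega(N)$ qubits, so the size
of this instance is optimal up to a logarithm.

\section{Resource analysis}

We first count examples. Put $\Lambda=\log[1/(\delta Z_\star)]$. The
parameter in Corollary~\ref{cor:returned} is at most $\epsilon_0$ whenever
\begin{equation}
N\ge\frac\Lambda{\epsilon_0}+\sqrt{\frac{2\beta\Lambda}{\epsilon_0}} .
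\label{eq:samples}
\end{equation}
Consider the spectral-anchor certificate of Ref.~\cite{WangLiu}, with width
$w$ and their parameter $\kappa$ held constant. It has $\tau=O(w)$ and
$\beta\le\Lambda/(2w)$. Risk $O(w)$ therefore follows from $N=O(\Lambda/w)$
examples, whereas Eq.~\eqref{eq:uniform} asks for order $n/w^2$.
Amplification uses about $Z_\star^{-1/2}$ path calls. If this number is
polynomial in $n$ and $\delta$ is constant, then $\Lambda=O(\log n)$, and
the required sample size is logarithmic in the number of qubits.

We next determine what survival guarantees when the training loss is not
given. Fix one of two procedures with training time $\beta$.
\begin{enumerate}
\item[(a)] Imaginary-time evolution for time $\beta$.
\item[(b)] A path with independent uniform indices and fixed rates
$\eta_t\le1/2$ summing to $\beta$. It is stopped after $t-1$ updates, where
$t$ is drawn independently with probability $\eta_t/\beta$.
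\end{enumerate}
Let $\rho$ and $Z$ be the resulting model and its survival probability.
Define $\mathcal R(N,\beta,\ell)$ as the infimum of the numbers $u$ such that
\begin{equation}
\Prob\bigl[Z\ge e^{-\ell}\ \text{and}\ r(\rho)>u\bigr]\le\tfrac12
\end{equation}
for every dimension, every distribution of loss projectors, and every
data-independent initial state.

\begin{theorem}[Worst-case risk at given survival]
\label{thm:law}
For either procedure and all $N\ge16$, $\beta>0$ and $\ell\ge1$,
\begin{equation}
\mathcal R(N,\beta,\ell)=
\Theta\!\left(\min\Bigl\{1,\ \frac\ell\beta+\frac{\ell\beta}{N^2}\Bigr\}\right),
\label{eq:law}
\end{equation}
with absolute constants. For commuting losses or a maximally mixed input,
the corresponding quantity is $O(\ell/\beta+\ell/N)$.
\end{theorem}

The proof is in Appendix~\ref{app:law}. The best training time is of order
$N$, where the risk is $O(\ell/N)$. The guarantee becomes trivial at
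$\beta$ of order $N^2/\ell$. For $N\ll\beta\le N^2/\ell$, the hard instances
have training loss $O(\ell/\beta)$, which is negligible compared with their
risk. Thus $\Neff$ in Eq.~\eqref{eq:factor2} is optimal up to a constant
factor.

\section{Conclusion}

The survival floor that sets the cost of coherent QAL also controls its
generalization. Its logarithm acts as the complexity of the learned model,
whatever the number of qubits. Noncommuting filters reduce the effective
sample size to order $N^2/(N+\beta)$, and the memorizing family attains this
reduction. High survival therefore protects against overfitting only when
the training time is also limited.

The upper bounds require the order of the examples to be independent of
their values, so they do not cover data-dependent curricula. The anchor in
Theorem~\ref{thm:agnostic} is a condition on the empirical operator, as it
is in Ref.~\cite{WangLiu}. We have not optimized the constants in the lower
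bound.

\appendix

\section{Weighted Norms and the Survival Certificate}
\label{app:main}

\subsection{Functions of the training set}

Condition on the predeclared path, and let $\psi_0$ purify $\sigma$. All
loss operators act trivially on the purifying register. We work in the
Hilbert space of vector-valued functions $\Psi(S)$ with
$\|\Psi\|^2=\E_S\|\Psi(S)\|^2$.

Let $e_i$ average over $x_i$, and put $e_i^\perp=\I-e_i$. These are
commuting orthogonal projectors. Let $h_i$ be multiplication by $H_{x_i}$,
and let $L$ act pointwise. Then $0\le h_i,L\le\I$ and
\begin{equation}
[h_i,e_j]=0\quad(j\ne i),\qquad [L,e_i]=0,\qquad e_ih_ie_i=Le_i .
\label{eq:algebra}
\end{equation}
For weights $\lambda_i\ge1$, define
\begin{equation}
W_i=e_i+\lambda_ie_i^\perp,\qquad
\|\Psi\|_{\bm\lambda}^2=\Bigl\langle\Psi,\prod_{i=1}^NW_i\,\Psi\Bigr\rangle,
\qquad W_{-i}=\prod_{j\ne i}W_j .
\end{equation}
The constant function $\psi_0$ has norm one for every choice of weights. A
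data-independent contraction commutes with all the $W_i$, so it cannot
increase a weighted norm.

\subsection{One training update}

\begin{lemma}
\label{lem:update}
Let $0\le\eta\le1$, $b=\eta/(2-\eta)$, and $\lambda_i=1+1/a$ with $a>0$.
Obtain $\bm\lambda'$ from $\bm\lambda$ by changing the $i$th weight to
$1+1/(a+b)$. Then
$\|(\I-\eta h_i)\Psi\|_{\bm\lambda'}\le\|\Psi\|_{\bm\lambda}$.
\end{lemma}

\begin{proof}
Assume $\eta>0$. The operator $W_{-i}^{1/2}$ commutes with $h_i$ and $e_i$,
so we may absorb it into $\Psi$. Put $K=\I-\eta h_i$,
$y=\|h_i^{1/2}\Psi\|$ and $z=\|e_i^\perp\Psi\|$. Since $h_i^2\le h_i$,
\begin{equation}
\|K\Psi\|^2\le\|\Psi\|^2-\eta(2-\eta)y^2,\qquad
\|e_i^\perp K\Psi\|\le z+\eta y .
\end{equation}
The Cauchy--Schwarz inequality gives
\begin{equation}
\frac{(z+\eta y)^2}{a+b}\le\frac{z^2}a+\frac{\eta^2y^2}b
=\frac{z^2}a+\eta(2-\eta)y^2 .
\end{equation}
Adding the estimates yields
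$\|K\Psi\|^2+\|e_i^\perp K\Psi\|^2/(a+b)\le\|\Psi\|^2+z^2/a$, which is the
claim.
\end{proof}

\subsection{Exchanging weight for an exponential moment}

\begin{lemma}
\label{lem:flow}
Let $\gamma_i>0$, $M_i=h_i-(1-\gamma_i)L$, and $M=\sum_iM_i$. Suppose that,
on an interval of $s$, the weights satisfy $\lambda_i(s)\ge1$ and
\begin{equation}
\frac{d}{ds}\,\frac1{1+\lambda_i(s)}=\frac1{2\gamma_i}.
\label{eq:ode}
\end{equation}
Then $\|e^{-sM}\Psi\|_{\bm\lambda(s)}$ is nonincreasing on that interval.
If all $\gamma_i\le1$, the same holds with $L$ replaced by $g\I$ in $M$,
where $g$ is the smallest eigenvalue of $L$.
\end{lemma}

\begin{proof}
Let $\Phi=e^{-sM}\Psi$. The derivative of $\|\Phi\|_{\bm\lambda}^2$ is a sum
of $N$ terms. For the $i$th term, write $W_{-i}^{1/2}\Phi=u+v$ with
$u=e_iu$ and $v=e_i^\perp v$. Since $W_{-i}$ commutes with $M_i$, this term
equals
\begin{equation}
\dot\lambda_i\|v\|^2-2X,\qquad
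X=\operatorname{Re}\langle u+\lambda_iv,\,M_i(u+v)\rangle .
\end{equation}
Drop the index $i$, and put $q=(1+\lambda)^2/(4\gamma)$.
Equation~\eqref{eq:ode} says that $\dot\lambda=-2q$. It therefore suffices
to prove $X\ge-q\|v\|^2$.

By Eq.~\eqref{eq:algebra}, $\langle u,Lv\rangle=0$ and
$\langle u,Lu\rangle=\langle u,hu\rangle$. Hence
\begin{align}
X&=\gamma\langle u,hu\rangle+(1+\lambda)\operatorname{Re}\langle u,hv\rangle
+\lambda\langle v,hv\rangle-(1-\gamma)\lambda\langle v,Lv\rangle\nonumber\\
&\ge-(q-\lambda)\langle v,hv\rangle-(1-\gamma)\lambda\langle v,Lv\rangle,
\label{eq:square}
\end{align}
where we completed the square in $h^{1/2}u$. If $\gamma\le1$, then
$q\ge\lambda$, and the last line is at least
$-(q-\gamma\lambda)\|v\|^2\ge-q\|v\|^2$. If $\gamma>1$, its second term is
nonnegative and its first term is at least $-q\|v\|^2$.

Finally, replacing $L$ by $g\I$ adds $\sum_i(1-\gamma_i)(L-g\I)$ to $M$.
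When all $\gamma_i\le1$, this operator is positive and commutes with the
weights, so it can only lower the derivative.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:main}}

Start with every weight equal to $1+1/a$, where $a>0$. Apply
Lemma~\ref{lem:update} at each step. The function
$\Psi(S)=K_\omega\psi_0$ then satisfies $\|\Psi\|_{\bm\lambda}\le1$ with
\begin{equation}
\lambda_i=1+\frac1{a_i},\qquad
a_i=a+\sum_{t:\,s_t=i}\frac{\eta_t}{2-\eta_t},\qquad
\sum_ia_i=Na+B .
\end{equation}
Use these as the weights at $s=0$ in Lemma~\ref{lem:flow}, and choose
$\gamma_i=\theta(1+2a_i)$. Equation~\eqref{eq:ode} gives
\begin{equation}
\frac1{1+\lambda_i(s)}=\frac12-\frac{1-s/\theta}{2(1+2a_i)} .
\end{equation}
The weights are at least one on $[0,\theta]$, and all equal one at
$s=\theta$. Thus $\|e^{-\theta M}\Psi\|^2\le1$ in the unweighted norm. The
operator $M$ acts pointwise, and
\begin{equation}
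-2\theta M=2N\theta(L-\bar H)-2\theta^2(N+2B+2Na)L=G_\theta-4Na\theta^2L .
\end{equation}
Letting $a\to0$ proves Eq.~\eqref{eq:mgf}. The imaginary-time statement
follows by bounded convergence along cyclic paths.

By Markov's inequality, $Z_\omega\Tr(\rho_\omega e^{G_\theta})\le1/\delta$
with probability at least $1-\delta$. Jensen's inequality for the spectral
measure of $G_\theta$ then gives
$\Tr(\rho_\omega G_\theta)\le\log[1/(\delta Z_\omega)]$. Dividing by
$2N\theta$ proves Eq.~\eqref{eq:catoni}. \qed

\subsection{Proof of Corollary~\ref{cor:returned}}

Put $r_\star=\tau+\epsilon+\sqrt{\epsilon^2+2\tau\epsilon}$, so that
$r_\star=\tau+\sqrt{2\epsilon r_\star}$ and $r_\star\ge2\epsilon$. Choose
$\theta$ so that $\chi\theta=\sqrt{\epsilon/(2r_\star)}\le1/2$. This choice
does not depend on $S$. Under the two hypotheses, Eq.~\eqref{eq:catoni}
gives
\begin{equation}
(1-\chi\theta)\,r(\rho_\omega)\le\tau+\frac{\epsilon}{2\chi\theta}
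=\tau+\sqrt{\epsilon r_\star/2}=(1-\chi\theta)\,r_\star .
\end{equation}
Hence $r(\rho_\omega)\le r_\star\le\tau+\sqrt{2\tau\epsilon}+2\epsilon$. The
bound for $\widetilde\rho_\omega$ follows from $0\le L\le\I$. \qed

\subsection{Proof of Theorem~\ref{thm:agnostic}}

Set every $\gamma_i$ equal to $\gamma=2\beta/N\le1/2$. Start from the
constant function $\psi_0$ with $1/(1+\lambda_i)=\alpha$, where
$0<\alpha<1/4$. First apply Lemma~\ref{lem:flow} with $g\I$ for time
$\beta/N$. This raises $1/(1+\lambda_i)$ by $1/4$. Then apply the lemma with
$L$ for time $(1-4\alpha)\beta/N$, which brings every weight to one. Letting
$\alpha\to0$ gives
\begin{equation}
e^{2\beta(1-\gamma)g}\;
\E_S\bigl\|e^{\beta[(1-\gamma)L-\bar H]}e^{-\beta\bar H}\psi_0\bigr\|^2\le1 .
\end{equation}
Write $r$, $\hat r$ and $Z$ for the risk, training loss and survival of
$\rho_\beta^{\rm ITE}$. The Markov and Jensen inequalities show that, with
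probability at least $1-\delta$,
\begin{equation}
2\beta\bigl[(1-\gamma)(r+g)-\hat r\bigr]\le\log\frac1{\delta Z}.
\end{equation}
Lemma~\ref{lem:train} below gives $2\beta\hat r\le\log(1/Z)$, and the anchor
gives $Z\ge a_0e^{-2\beta(g+w)}$. Therefore
\begin{equation}
(1-\gamma)(r+g)\le2(g+w)+\frac{\Lambda_0}{2\beta}.
\end{equation}
Since $1/(1-\gamma)\le1+2\gamma\le2$, we obtain
$r\le g+4\gamma g+4w+\Lambda_0/\beta$. This is Eq.~\eqref{eq:agnostic}. \qed

\section{The Memorizing Family}
\label{app:lower}

This appendix proves Theorem~\ref{thm:lower}.

\subsection{Level weights and projectors}

Put $\nu=\ell/(4\sqrt m)\le\sqrt m/8$ and $q_k=\nu/\sqrt k$ for
$1\le k\le m$. Define $F_0,\ldots,F_m$ and a probability distribution $\pi$
on $\{0,\ldots,m\}$ by
\begin{equation}
F_m=1,\quad F_k=(1+q_k)^2F_{k-1},\quad
\pi_0=F_0,\quad \pi_k=F_k-F_{k-1}=(2q_k+q_k^2)F_{k-1}.
\end{equation}
With $J=\lfloor m/2\rfloor$,
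\begin{equation}
\pi_0\ge e^{-2\sum_kq_k}\ge e^{-4\nu\sqrt m}=e^{-\ell},\qquad
\frac1{F_J}\ge1+2\sum_{k>J}q_k\ge1+\nu\sqrt m\ge\frac54 .
\label{eq:weights}
\end{equation}
For $0\le k<m$, define $p_k\in(0,1)$ by the balance condition
\begin{equation}
(N-k)\,p_k\,\pi_k=(k+1)(1-p_k)\,\pi_{k+1}.
\label{eq:balance}
\end{equation}
We claim that $p_k\le1/2$. For $k\ge1$, the sequence $q_k$ decreases, so
\begin{equation}
(k+1)\frac{\pi_{k+1}}{\pi_k}\le(k+1)(1+q_k)^2\le2(\sqrt k+\nu)^2\le3m .
\end{equation}
Also $\pi_1/\pi_0=2\nu+\nu^2\le3m$. Since $N-k\ge3m$, the claim follows from
Eq.~\eqref{eq:balance}.

Let $\mathcal D$ be uniform on a set $\mathcal X$ of size $100N^2$. The model
space has an orthonormal basis $\ket A$ indexed by the subsets
$A\subseteq\mathcal X$ with $|A|\le m$. It embeds in $O(m\log N)$ qubits.
For $x\notin A$ and $|A|<m$, put
\begin{equation}
\ket{\xi_{A,x}}=\sqrt{p_{|A|}}\,\ket A-\sqrt{1-p_{|A|}}\,\ket{A\cup\{x\}},
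\qquad
H_x=\sum_{A\not\ni x,\ |A|<m}\ket{\xi_{A,x}}\bra{\xi_{A,x}} .
\end{equation}
For fixed $x$ these vectors are orthonormal, so $H_x$ is a projector. The
initial state is $\ket\emptyset$, with risk $p_0\le(2\nu+\nu^2)/N$.

\subsection{Survival on every path}

With probability at least $0.99$, the $N$ examples are distinct. Assume this
from now on, and regard $S$ as a set. Let $V_S$ be the span of the basis
states with $A\subseteq S$. It contains $\ket\emptyset$ and is invariant
under $H_x$ for each $x\in S$. Every trained model is therefore a unit
vector in $V_S$.

The unit vector
\begin{equation}
\ket{\phi_S}=\sum_{A\subseteq S,\ |A|\le m}
\sqrt{\pi_{|A|}\Big/\binom N{|A|}}\;\ket A
\end{equation}
is orthogonal to every $\ket{\xi_{A,x}}$ with $x\in S$, by
Eq.~\eqref{eq:balance}. Every training filter fixes it, and so does
$e^{-\beta\bar H}$. Consequently
\begin{equation}
Z_\omega\ge|\bra{\phi_S}K_\omega\ket\emptyset|^2=\pi_0\ge e^{-\ell}.
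\end{equation}

\subsection{Training loss and risk in terms of levels}

Let $\psi=\sum_A\psi_A\ket A$ be a unit vector in $V_S$, with training loss
$\hat r$ and risk $r$. Put $z_k^2=\sum_{|A|=k}|\psi_A|^2$, with $z_k\ge0$.
For $k<m$, define
\begin{equation}
U_k=\sqrt{(N-k)p_k}\;z_k,\qquad D_k=\sqrt{(k+1)(1-p_k)}\;z_{k+1}.
\end{equation}
A $k$-subset of $S$ has $N-k$ one-element extensions in $S$, and a
$(k+1)$-subset has $k+1$ subsets of size $k$. The reverse triangle
inequality, applied at each level, gives
\begin{equation}
N\hat r=\sum_{k<m}\ \sum_{\substack{A\subseteq S\\|A|=k}}\ \sum_{x\in S\setminus A}
\bigl|\sqrt{p_k}\,\psi_A-\sqrt{1-p_k}\,\psi_{A\cup\{x\}}\bigr|^2
\ge\sum_{k<m}(U_k-D_k)^2 .
\label{eq:levels}
\end{equation}
For $x\notin S$, all the amplitudes $\psi_{A\cup\{x\}}$ vanish, so
$\bra\psi H_x\ket\psi=\sum_{k<m}p_kz_k^2\ge\sum_{k<m}U_k^2/N$. Such examples
have total probability at least $0.99$. Using Eq.~\eqref{eq:levels}, the
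triangle inequality and $p_k\le1/2$, we find
\begin{equation}
\sqrt{\frac{Nr}{0.99}}\ge\Bigl(\sum_{k<m}D_k^2\Bigr)^{1/2}-\sqrt{N\hat r}
\ge\Bigl(\frac12\sum_{k=0}^mkz_k^2\Bigr)^{1/2}-\sqrt{N\hat r}.
\label{eq:risklevels}
\end{equation}

\subsection{A Hardy inequality}

It remains to show that low training loss forces weight onto high levels.
Put $y_k=z_k/\sqrt{\pi_k}$ and
$\mathcal E_k=(k+1)\pi_{k+1}(y_k-y_{k+1})^2$. By Eq.~\eqref{eq:balance},
$(U_k-D_k)^2=(1-p_k)\mathcal E_k$. Hence Eq.~\eqref{eq:levels} gives
\begin{equation}
\sum_{k<m}\mathcal E_k\le2N\hat r .
\label{eq:energy}
\end{equation}

Fix $k<m$, and write $q=q_{k+1}$ and $c=q+q^2/2=\pi_{k+1}/(2F_k)$. We have
\begin{equation}
y_k^2\le(1+c)\,y_{k+1}^2+(1+1/c)(y_k-y_{k+1})^2,\qquad
\frac{1+c}{2c^2}\le\frac1{q^2}=\frac{k+1}{\nu^2}.
\end{equation}
Multiplying the first inequality by $F_k=\pi_{k+1}/(2c)$ and using the
second gives
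\begin{equation}
F_k\,(y_k^2-y_{k+1}^2)\le\tfrac12z_{k+1}^2+\mathcal E_k/\nu^2 .
\label{eq:onestep}
\end{equation}
The right-hand side is nonnegative. The inequality therefore remains true
when $F_k$ is replaced by any $C_k\in[0,F_k]$. Choose
\begin{equation}
C_k=F_k\quad(k\le J),\qquad
C_k=\frac{F_J}{1-F_J}\,(1-F_k)\quad(k>J).
\end{equation}
Then $C_m=0$. Set $C_{-1}=0$ and $\mu=\sum_{k>J}z_k^2$. Summation by parts
and Eq.~\eqref{eq:weights} give
\begin{equation}
\sum_{k<m}C_k(y_k^2-y_{k+1}^2)=\sum_{k=0}^m(C_k-C_{k-1})y_k^2
=1-\mu-\frac{F_J}{1-F_J}\,\mu\ge1-5\mu .
\end{equation}
Together with Eqs.~\eqref{eq:energy} and \eqref{eq:onestep}, this yields
\begin{equation}
1-5\mu\le\frac12+\frac{2N\hat r}{\nu^2}=\frac12+\frac{32Nm\,\hat r}{\ell^2}.
\end{equation}

Suppose that $\hat r\le\ell^2/(128Nm)$. Then $\mu\ge1/20$, so
$\sum_kkz_k^2\ge m/40$. Also $N\hat r\le m/512$, because $\ell\le m/2$.
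Equation~\eqref{eq:risklevels} now gives
\begin{equation}
r\ge0.99\Bigl(\frac1{\sqrt{80}}-\frac1{\sqrt{512}}\Bigr)^2\frac mN
\ge\frac m{250N}.
\end{equation}
This proves Theorem~\ref{thm:lower}. \qed

\section{Training Loss and Worst-Case Risk}
\label{app:law}

\subsection{Survival bounds the training loss}

The following estimate is standard; we include its proof for completeness.

\begin{lemma}
\label{lem:train}
Imaginary-time evolution satisfies
$2\beta\,\hat r(\rho_\beta^{\rm ITE})\le\log(1/Z)$. For either procedure in
Theorem~\ref{thm:law}, every training set, and $\ell\ge1$,
\begin{equation}
\Prob\bigl[Z\ge e^{-\ell}\ \text{and}\ \hat r(\rho)>20\ell/\beta\bigr]\le\tfrac1{10}.
\label{eq:train}
\end{equation}
\end{lemma}

\begin{proof}
The function $f(s)=\log\Tr(\sigma e^{-2s\bar H})$ is convex, with $f(0)=0$
and $f'(s)=-2\hat r(\rho_s^{\rm ITE})$. Thus $f(\beta)\le\beta f'(\beta)$.
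This proves the first claim and covers procedure (a).

For procedure (b), let $\rho_t$ and $Z_t$ be the model and survival after
$t$ updates. Put $X_t=\eta_t\Tr(H_{x_{s_t}}\rho_{t-1})\in[0,1]$. Since
$K_t^2\le\I-\eta_tH_{x_{s_t}}$, we have $Z_t\le Z_{t-1}e^{-X_t}$. It follows
that
\begin{equation}
\sum_{t=1}^TX_t\,\mathbf 1\{Z_{t-1}\ge e^{-\ell}\}\le\ell+1\le2\ell .
\end{equation}
Each $s_t$ is uniform and independent of the earlier indices. Taking
expectations and dividing by $\beta$ gives
$\E[\hat r(\rho)\mathbf 1\{Z\ge e^{-\ell}\}]\le2\ell/\beta$. Markov's
inequality proves Eq.~\eqref{eq:train}.
\end{proof}

\subsection{Upper bound in Theorem~\ref{thm:law}}

The stopped path is predeclared and has $B\le\beta$. Combine
Eq.~\eqref{eq:factor2} at $\delta=1/4$ with Eq.~\eqref{eq:train}. Except
with probability at most $0.35$, the event $Z\ge e^{-\ell}$ implies
\begin{equation}
r(\rho)\le\frac{40\ell}\beta+2(\ell+\log4)\Bigl(\frac1N+\frac{2\beta}{N^2}\Bigr).
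\end{equation}
The upper bound follows because $2/N\le1/\beta+\beta/N^2$ and $r(\rho)\le1$.
In the two cases of Section~\ref{sec:commuting}, the term $2\beta/N^2$ is
absent.

\subsection{Lower bound in Theorem~\ref{thm:law}}

The quantity $\mathcal R$ is nondecreasing in $\ell$. At $\ell=N/16$, the
minimum in Eq.~\eqref{eq:law} is already at least $1/8$. We may therefore
assume $1\le\ell\le N/16$.

First let $H_x=\I$ with probability $g=\min\{1,\ell/(40\beta)\}$, and let
$H_x=0$ otherwise. Every model has risk $g$. Since
$(1-\eta)^2\ge e^{-4\eta}$ for $\eta\le1/2$, both procedures satisfy
$\E\log(1/Z)\le4\beta g\le\ell/10$. Hence $Z\ge e^{-\ell}$ with probability
at least $0.9$, and $\mathcal R\ge g$. This proves the lower bound for
$\beta\le10^4N$, where $\ell\beta/N^2=O(\ell/\beta)$.

For $\beta>10^4N$, use Theorem~\ref{thm:lower} with
\begin{equation}
m=\min\left\{\Bigl\lfloor\frac N4\Bigr\rfloor,\
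\Bigl\lfloor\frac{\ell\beta}{2560N}\Bigr\rfloor\right\}.
\end{equation}
Both entries are at least $2\ell$, and $20\ell/\beta\le\ell^2/(128Nm)$. By
Theorem~\ref{thm:lower} and Lemma~\ref{lem:train}, with probability at least
$0.89$ we have simultaneously
\begin{equation}
Z\ge e^{-\ell},\qquad \hat r(\rho)\le\frac{20\ell}\beta,\qquad
r(\rho)\ge\frac m{250N}=\Omega\!\left(\min\Bigl\{1,\frac{\ell\beta}{N^2}\Bigr\}\right).
\end{equation}
In this range $\ell/\beta\le\ell\beta/N^2$, so the proof is complete. \qed

\end{document}
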